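# From Weak Submodularity to an Exact Threshold: Optimal Seed Selection for Harm Minimization under RASH Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Protective campaigns must reach people who respond weakly to isolated messages and strongly to reinforced ones. The RASH model of Zahoor, Bashir and Gillani describes this response by an S-shaped gate, and their Harm Minimization (HM) problem asks for the seeds that best reduce the awareness shortfall after $T$ steps. Their greedy guarantee is $1-e^{-(\gamma^+)^T}$, where $\gamma^+$ is exponentially small in the size of an unweighted network. We show that approximability is governed by a constant $\chi$ of the gates alone: the initial slope divided by the steepest chord slope from the origin. Our main result is a deterministic algorithm with ratio $\chi^T$, together with a proof that ratio $\chi^T+\varepsilon$ is NP-hard. The hardness holds for every gate, horizon and harm exponent. The algorithm applies when $\chi^T\le(1-\chi)^4/8$, which covers every gate at all sufficiently long horizons, and every horizon when $\chi\le1/12$. For all parameters, the worst-case submodularity ratio is exactly $\chi^T$, so ordinary greedy achieves $1-e^{-\chi^T}$. That bound is tight, and ordinary greedy is therefore not optimal.

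**Index Terms:** Information Diffusion, Signed Social Networks, Harm Minimization, Weak Submodularity, Hardness of Approximation

## I. Introduction

A safety advisory heard from one acquaintance is easily ignored, while the same advisory heard from several may change a person's behavior. Such reinforcement makes seed selection difficult. Two seeds can be worth more together than separately, so the diminishing returns behind classical Influence Maximization [2] are lost.

Zahoor, Bashir and Gillani [1] study this setting through the Risk-Aware Signed Heterogeneous (RASH) model and the Harm Minimization (HM) objective. Their main theorem asserts that harm reduction is $(\gamma^+)^T$-weakly submodular, and they deduce the greedy ratio $1-e^{-(\gamma^+)^T}$. Here $\gamma^+$ is the smallest adaptation rate times the smallest gate derivative on $[0,M|V|]$, where $M$ is the largest edge weight. Gates saturate, so for fixed gates $\gamma^+=O(e^{-2M|V|})$. The guarantee thus vanishes rapidly as the network grows, even for one diffusion step.

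Saturation, however, only strengthens diminishing returns. The real obstacle is that a gate transmits a weak input less efficiently than a well-chosen one. We measure this by the *chord ratio*
$$\chi=\min_{i\in V}\frac{F_i'(0)}{\max_{x>0}F_i(x)/x},$$
where $F_i$ is the gate of node $i$. It does not depend on the topology, the edge weights or the adaptation rates, and $\chi>\gamma^+$ on every instance.

Our contributions are the following.

- **An optimal algorithm.** If $\chi^T\le(1-\chi)^4/8$, a greedy rule with modified scores achieves ratio $\chi^T$ at the asymptotic cost of ordinary greedy (Theorem 3).
- **Matching hardness.** For every fixed gate, horizon $T$ and harm exponent $p\ge1$, ratio $\chi^T+\varepsilon$ is NP-hard (Theorem 2). For $p>1$, even hardness of exact optimization was left open in [1].
- **The exact submodularity ratio.** For all parameters, the worst-case submodularity ratio is $\chi^T$. Ordinary greedy achieves $1-e^{-\chi^T}$, and this is tight already for $p=1$ (Theorem 1, Examples 1 and 2).

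The first two results determine the approximation threshold of HM in the stated range. Outside it, the threshold lies between $1-e^{-\chi^T}$ and $\chi^T$.

## II. Related Work

### A. Influence Maximization

Kempe, Kleinberg and Tardos [2] applied the greedy $(1-1/e)$ guarantee for submodular functions [3] to diffusion. For nonsubmodular stochastic cascades, Schoenebeck and Tao [5] prove polynomial-factor hardness for every fixed 2-quasi-submodular local rule. Li et al. [6] prove hardness for $\varepsilon$-almost submodular thresholds, and obtain ratio $(1-\varepsilon)^\ell(1-1/e)$ when $\ell$ nodes have such thresholds. The sandwich method [7] gives data-dependent guarantees from submodular bounds. These results do not give a threshold for a prescribed gate and horizon.

### B. Weak Submodularity

Das and Kempe [8] introduced the submodularity ratio $\gamma$ and proved that greedy achieves $1-e^{-\gamma}$ for monotone objectives under a cardinality constraint. Harshaw et al. [9, Theorem 11] showed that this is optimal in the value-oracle model. Our algorithm passes that barrier by using the internal states of the diffusion. Guiding a search by a modified objective is an established idea, used in non-oblivious local search [10] and distorted greedy [9]. The closure under concave composition that we use also underlies deep submodular functions [11].

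### C. Hardness of Coverage Problems

Our reduction follows the framework of Feige [4], in the form used by Barman, Fawzi and Fermé [12] for concave coverage. We take from [12] the label cover problem and the division of hyperedges into heavy, consistent and inconsistent ones. An S-shaped reward also lets a solution profit by concentrating its seeds, which we prevent by testing at many scales.

## III. Preliminaries

This section recalls the model of [1]. Table I lists the gate quantities used below.

**Table I. Notation.**

| Symbol | Description |
|---|---|
| $c_i=F_i'(0)$ | Initial slope of gate $i$ |
| $C_i=\max_{x>0}F_i(x)/x$ | Steepest chord slope, attained at $x_i^*$ |
| $\chi_i=c_i/C_i$, $\ \chi=\min_i\chi_i$ | Chord ratios |
| $\gamma=\chi^T$ | Target approximation ratio |

*Signed network and diffusion.* Let $G=(V,E^+,E^-,a)$ have positive edge strengths $a_{ji}$ and susceptibilities $\lambda_i\in[0,1]$. Put $W_{ji}=(1-\lambda_i)a_{ji}$ on $E^+$, $W_{ji}=\lambda_ia_{ji}$ on $E^-$, and $W_{ji}=0$ elsewhere. A seed set $S$ gives $x_i^S(0)=\mathbf 1[i\in S]$ and
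$$I_i^S(t)=\sum_jW_{ji}x_j^S(t),\qquad x_i^S(t+1)=(1-\alpha_i)x_i^S(t)+\alpha_iF_i(I_i^S(t)).$$
Here $\alpha_i\in(0,1]$. As in Assumption 1 of [1], the gate is
$$F_i(x)=\phi\big(\kappa_i(\tanh x-\theta_i)\big)\tanh x,\qquad \phi(z)=\frac1{1+e^{-z}},$$
with $\kappa_i>0$ and $\theta_i\in(0,1)$. The guarantees of [1] are stated for networks with one edge sign. Ours use only $W_{ji}\ge0$, so they allow both edge types and arbitrary $\lambda_i$. All states are nonnegative, are monotone in $S$, and vanish at $S=\emptyset$.

*Harm reduction.* Given safety thresholds $b_i\in(0,1]$, weights $w_i\ge0$, an exponent $p\ge1$ and a horizon $T\ge1$, the harm reduction is
$$R_p(S)=\sum_iw_i\,g_i(x_i^S(T)),\qquad g_i(x)=b_i^p-\max\{0,b_i-x\}^p.$$
Approximation ratios refer to maximizing $R_p(S)$ subject to $|S|\le k$, where $1\le k\le|V|$. Our algorithm uses exact real arithmetic, with gate evaluations counted at unit cost as in [1].

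**Definition 1 (Cap).** A *cap* is a bounded, Lipschitz, concave, nondecreasing function $h$ on $[0,\infty)$ with $h(0)=0$.

Each $g_i$ is a cap. For $y,d,d_v\ge0$ and $s\in[0,1]$, concavity gives
$$h\Big(y+\sum_vd_v\Big)-h(y)\le\sum_v\big[h(y+d_v)-h(y)\big],\tag{1}$$
$$h(y+sd)-h(y)\ge s\big[h(y+d)-h(y)\big].\tag{2}$$
A cap that is linear on $[0,\tau]$ is a mixture of truncations:
$$h(y)=\int_{[\tau,\infty)}\min\{y,u\}\,d\nu(u),\qquad \nu=-dh'\ge0.\tag{3}$$

## IV. Proposed Work

We first split each gate into a reinforcing part and a saturating part. We then derive the submodularity ratio and the hardness bound, and finally construct the algorithm that meets this bound.

### A. Structure of the RASH Gate

We omit the node index in this subsection.

**Lemma 1 (Gate Factorization).** The function $F(x)/x$ has a unique maximizer $x^*>0$, and $c<C<1$. Let $q(0)=c$, $q(x)=F(x)/x$ on $(0,x^*]$, and $q(x)=C$ for $x>x^*$. Put
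$$\ell(x)=\ln\frac{q(x)}c,\qquad Q(x)=xq(x),\qquad h(y)=\begin{cases}y,&y\le F(x^*),\\F(y/C),&y>F(x^*).\end{cases}$$

(a) The function $\ell$ is concave and nondecreasing, and is strictly increasing on $[0,x^*]$.

(b) The function $h$ is a cap, and $F=h\circ Q$.

(c) For all $x,d\ge0$,
$$q(x)\,d\le Q(x+d)-Q(x)\le C(1+\ell(x))\,d\le\frac Cc\,q(x)\,d.\tag{4}$$

*Proof.* Write $u=\tanh x$ and $\bar\phi=1-\phi(\kappa(u-\theta))$. Note that $\bar\phi$ is positive and decreasing in $x$.

(a) Differentiation gives
$$\frac{d}{dx}\ln\frac{F(x)}x=\operatorname{sech}^2x\left[\kappa\bar\phi-x\coth x\cdot\frac{\sinh2x-2x}{2x^2}\right].$$
The subtracted term is a product of two positive increasing functions, and it runs from $0$ to $\infty$. So the bracket is strictly decreasing and has a unique zero $x^*>0$. On $(0,x^*)$ the derivative is a product of positive decreasing functions. This proves (a) and $c<C$. Also $C<1$, since $F(x)<x$.

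(b) We have $F'(x)=(1-u^2)(1-\bar\phi)(1+\kappa u\bar\phi)>0$, and
$$\frac{d}{du}\ln F'=\kappa\bar\phi\left(2-\frac1{\bar\phi+1/(\kappa u)}\right)-\frac{2u}{1-u^2}.$$
The expression in parentheses decreases. Hence the first term decreases while it is positive, and never becomes positive again. The subtracted term increases from $0$ to $\infty$. Thus $F''$ has exactly one zero, and is positive before it and negative after it.

Since $F(x)\le Cx$ with equality at $x^*$, we have $F'(x^*)=C$ and $F''(x^*)\le0$. So $F$ is concave on $[x^*,\infty)$, and the two pieces of $h$ meet with slope one. Hence $h$ is a cap. The identity $F=h\circ Q$ follows from the definitions.

(c) The first inequality holds because $q$ is nondecreasing. For the second,
$$Q(x+d)-Q(x)=d\,q(x+d)+x[q(x+d)-q(x)]\le Cd+Cx[\ell(x+d)-\ell(x)].$$
Concavity and $\ell(0)=0$ give $x[\ell(x+d)-\ell(x)]\le d\,\ell(x)$. The third inequality is $1+\ell\le e^\ell$. ∎

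In particular, $\chi_i>c_i\ge\gamma^+$ for every $i$. The formula for $F'$ also gives $\gamma^+\le F_i'(M|V|)\le(4+\kappa_i)e^{-2M|V|}$.

### B. Properties of the Harm Minimization Objective

#### 1) Weak Submodularity

Caps do not reduce the submodularity ratio. The only loss comes from $Q_i$, once per time step.

**Theorem 1 (Submodularity Ratio of Harm Reduction).** For all $A,U\subseteq V$,
$$\sum_{v\in U}\big[R_p(A\cup\{v\})-R_p(A)\big]\ge\chi^T\big[R_p(A\cup U)-R_p(A)\big].$$
Consequently, ordinary greedy achieves ratio $1-e^{-\chi^T}$.

*Proof.* Say that a monotone nonnegative set function $y$ has ratio $s\in(0,1]$ if it satisfies the displayed inequality with $s$ in place of $\chi^T$. Nonnegative linear combinations preserve ratio $s$. By (1) and (2), so does composition with a cap.

Suppose $y$ has ratio $s$. Let $\delta_v$ and $\delta_U$ be its increments when $v$ and $U$ are added to $A$. By (4), the singleton increments of $Q_i(y)$ sum to at least
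$$q_i(y(A))\sum_{v\in U}\delta_v\ge s\,q_i(y(A))\,\delta_U\ge s\chi\big[Q_i(y(A)+\delta_U)-Q_i(y(A))\big].$$
So $Q_i(y)$ has ratio $s\chi$, and hence so does $F_i(y)$. The initial states have ratio one. By induction, $x_i(t)$ has ratio $\chi^t$, and $R_p$ has ratio $\chi^T$. The greedy bound is the theorem of [8] stated in Section II-B. ∎

**Remark 1 (Relation to Theorem 1 of [1]).** The definition in [1] allows the increment on the right to be taken at any $B\supseteq A$, although the greedy analysis uses only $B=A$. In that stronger form, the constant stated in [1] is incorrect, because its proof omits the upper Lipschitz constant of the gate.

To see this, take $T=p=1$, $\alpha=0.9$, $\kappa=16$ and $\theta=1/2$, and put $x_0=\operatorname{artanh}(1/2)$. Let $n$ nodes with $w=0$ feed one node with $w=b=1$, through edges of weight $x_0/n$. The ratio of the first marginal gain to the last tends to $c/F'(x_0)=8c/15$. Yet $\gamma^+=0.9c$ for large $n$, since $F'$ is unimodal. The greedy guarantee claimed in [1] is nevertheless true, by Theorem 1 above and $\chi>\gamma^+$.

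#### 2) NP-Hardness

A path can carry an input of the right size without loss, while weakening a small input by the factor $\chi$ at each step.

Give all nodes the same gate $F$, the same rate $\alpha$, and $\lambda=0$, $b=1$. A *chain* is a directed path of $T$ nodes whose edges have weight $a$. Only its last node has nonzero vulnerability weight, which we call the weight of the chain. Outside edges enter only its first node, and no edges leave the chain.

Suppose no chain node is seeded and the first node has input $\xi y$ at time $0$. The $s$-th node then has state zero before time $s$. Its state at time $s$ is $\Psi_s(y)$, where
$$\Psi_1(y)=\alpha F(\xi y),\qquad\Psi_{s+1}(y)=\alpha F(a\Psi_s(y)).$$
Put $Z=\xi\alpha C(a\alpha C)^{T-1}$. A chain of weight $w$ contributes $w\,pZ\,\Phi(y)$ to $R_p$, where
$$\Phi(y)=\frac{1-(1-\Psi_T(y))^p}{pZ}.$$

**Lemma 2 (Chain Response).** The function $\Phi$ is bounded, $\Phi(y)\le y$, and $\Phi'(0)=\chi^T$. For each $\varepsilon>0$ there are rational $\alpha,\xi,a$ with $\Phi(1)\ge1-\varepsilon$.

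*Proof.* The first three claims follow from $F<1$, $F(x)\le Cx$, $F'(0)=c$ and $1-(1-x)^p\le px$. For $\xi=x^*$ and $a=1/(\alpha C)$, every $\Psi_s(1)$ equals $\alpha Cx^*=Z$. Hence $\Phi(1)\to1$ as $\alpha\to0$. Fix a small rational $\alpha$, and approximate $\xi$ and $a$ by rationals. ∎

We reduce from the following problem. An instance of *$r$-ary label cover* consists of a regular $r$-uniform hypergraph $(\mathcal U,\mathcal E)$, alphabets $\Sigma$ and $\Omega$, and maps $\pi_{e,u}:\Sigma\to\Omega$ for $u\in e\in\mathcal E$. A labeling $\mathcal U\to\Sigma$ *strongly satisfies* $e$ if the projected labels of all vertices of $e$ agree. It *weakly satisfies* $e$ if those of some two distinct vertices agree.

By [12, Proposition 3.2], for every fixed $r\ge2$ and $\delta>0$, and every sufficiently large constant $|\Omega|$, it is NP-hard to distinguish the following cases.

- **YES:** some labeling strongly satisfies every hyperedge.
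- **NO:** no labeling weakly satisfies more than a $\delta$ fraction of the hyperedges.

**Theorem 2 (Hardness of Harm Minimization).** Fix a RASH gate with chord ratio $\chi$, a horizon $T\ge1$, an exponent $p\ge1$, and $\varepsilon_0>0$. Approximating the maximum of $R_p$ within ratio $\chi^T+\varepsilon_0$ is NP-hard. This holds even on acyclic networks with only positive edges in which every node has this gate.

*Proof.* Fix a small $\varepsilon>0$ and take $\Phi$ from Lemma 2. Choose an integer $\Lambda\ge1/\varepsilon$ so large that $\sup\Phi\le\varepsilon\Lambda$ and, with $\mathcal I=[2/\Lambda,\Lambda]$,
$$\Phi(y)\le(\gamma+\varepsilon)y+y\,\mathbf 1[y\in\mathcal I]\qquad\text{for all }y\ge0.\tag{5}$$
Set
$$K=\Lambda^3,\qquad r=K^\Lambda,\qquad n_0=\Lambda r^2,\qquad\delta=\varepsilon/n_0^3,$$
and fix an integer $N\ge r^2/(\varepsilon pZ)$.

*Construction.* Create a source node with $w=0$ for each $(u,\sigma)\in\mathcal U\times\Sigma$, and put $k=|\mathcal U|$.

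For a hyperedge $e$ and a scale $s\in\{1,\dots,\Lambda\}$, consider two independent random sets. The set $J_s$ is a uniform $K^s$-element subset of $e$. The set $P_s\subseteq\Omega$ contains each symbol independently with probability $K^{-s}$. For every $e$, $s$ and outcome $(J,P)$, create $N$ chains, each of weight
$$\frac{K^s\Pr[J_s=J,\ P_s=P]}{N\Lambda|\mathcal E|}.$$
The source $(u,\sigma)$ feeds these chains with edge weight $\xi K^{-s}$ if $u\in J$ and $\pi_{e,u}(\sigma)\in P$. The construction is deterministic, and it has polynomial size because $r$ and $|\Omega|$ are constants.

Let $S$ consist of at most $k$ sources. For a given $e$, let $n_e$ be the number of seeds $(u,\sigma)$ with $u\in e$. Call such a seed *counted* at scale $s$ if $u\in J_s$ and $\pi_{e,u}(\sigma)\in P_s$. This event has probability $1/r$. Let $Y_s$ be $K^{-s}$ times the number of counted seeds. With $e$ uniform in $\mathcal E$,
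$$\frac{R_p(S)}{pZ}=\mathbb E_e[\mathrm{val}_e],\qquad\mathrm{val}_e=\frac1\Lambda\sum_{s=1}^\Lambda K^s\,\mathbb E\,\Phi(Y_s).$$
We have $\mathbb EY_s=K^{-s}n_e/r$, so every summand $K^s\mathbb E\Phi(Y_s)$ is at most $n_e/r$. Regularity gives $\mathbb E_e[n_e/r]\le1$.

*YES case.* Seed the satisfying labeling. Then $Y_s=1$ with probability $K^{-s}$, and $Y_s=0$ otherwise. So $R_p(S)/(pZ)=\Phi(1)\ge1-\varepsilon$.

*NO case.* Call a scale *high* if $\mathbb EY_s\ge\Lambda$, and *low* if $\mathbb EY_s\le\Lambda^{-2}$. At most one scale is neither. At a high scale the summand is at most $K^s\varepsilon\Lambda\le\varepsilon n_e/r$. Call $e$ *consistent* if two seeds at distinct vertices of $e$ have the same projection. There are three kinds of hyperedges.

(i) If $n_e\ge n_0$, all scales are high, so $\mathrm{val}_e\le\varepsilon n_e/r$.

(ii) Suppose $e$ is consistent and $n_e<n_0$. Give each vertex an independent uniform label from its seeded labels, or any label if it has none. This weakly satisfies $e$ with probability at least $n_0^{-2}$. Such hyperedges therefore form at most a $\delta n_0^2$ fraction of $\mathcal E$. They contribute at most $\delta n_0^3=\varepsilon$ to $\mathbb E_e[\mathrm{val}_e]$.

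(iii) Suppose $e$ is inconsistent. Summing over its $n_e$ seeds $\iota$,
$$K^s\,\mathbb E\big[Y_s\mathbf 1[Y_s\in\mathcal I]\big]=\frac1r\sum_\iota\Pr[Y_s\in\mathcal I\mid\iota\text{ is counted at scale }s].\tag{6}$$
Fix $\iota=(u,\sigma)$ and condition as in (6). Write $Y_s=Y_s'+Y_s''$, where $Y_s''$ comes from the seeds at $u$.

A seed at another vertex has a different projection from $\iota$. It is thus counted with conditional probability $\frac{K^s-1}{r-1}K^{-s}\le1/r$. At a low scale, Markov's inequality gives $\Pr[Y_s'\ge1/\Lambda]\le1/\Lambda$.

The conditional law of $P_s$ is that of $P_s\cup\{\pi_{e,u}(\sigma)\}$. Couple these sets so that they decrease with $s$. Then $Y_{s+1}''\le Y_s''/K$, so at most one $Y_s''$ lies in $[1/\Lambda,\Lambda]$. Hence
$$\sum_s\Pr\big[Y_s''\in[1/\Lambda,\Lambda]\big]\le1.$$
The event $Y_s\in\mathcal I$ requires $Y_s'\ge1/\Lambda$ or $Y_s''\in[1/\Lambda,\Lambda]$. So, for each $\iota$, the conditional probabilities in (6) sum to at most $2$ over the low scales. Using (5) at the low scales and allowing for the one intermediate scale,
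$$\mathrm{val}_e\le\Big(\gamma+\varepsilon+\frac3\Lambda\Big)\frac{n_e}r\le(\gamma+4\varepsilon)\frac{n_e}r.$$

Together, (i)–(iii) give $R_p(S)\le(\gamma+5\varepsilon)pZ$ for seed sets consisting of sources. A seed inside a chain affects only that chain, and adds at most $r/(N|\mathcal E|)$ to $R_p$. Since $k\le r|\mathcal E|$, all such seeds add at most $r^2/N\le\varepsilon pZ$.

The optimum is thus at least $(1-\varepsilon)pZ$ in the YES case and at most $(\gamma+6\varepsilon)pZ$ in the NO case. Taking $\varepsilon$ small proves the theorem. ∎

### C. Seed Selection

The usual greedy analysis bounds the optimum by the value already obtained plus $\gamma^{-1}$ times a sum of marginal gains. The first term is what lowers the ratio from $\gamma$ to $1-e^{-\gamma}$. To meet Theorem 2, we must pay for this term at no loss.

We do so gate by gate. While a gate's input is small, our scores ignore the capacity already used, so the gate creates no such term. Once the input is larger, reinforcement has produced more awareness than the scores accounted for, and this surplus pays for the term.

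Throughout this subsection we assume
$$\gamma=\chi^T\le\frac{(1-\chi)^4}8.\tag{7}$$
This holds for all $T$ if $\chi\le1/12$. At the horizon $T=60$ used in the experiments of [1], it holds whenever $\chi\le0.85$.

#### 1) The Algorithm

Put $\mu=\chi+\gamma$ and $m=1-\mu$. By (7), $\gamma\le1/8$ and $m\ge\frac78(1-\chi)>0$. Define $X_i\in(0,x_i^*]$ and $\tau_i$ by
$$q_i(X_i)=\min\{c_i/\mu,\ C_i\},\qquad\tau_i=\alpha_iF_i(X_i).$$
With $g_i'$ denoting the right derivative, split the reward as
$$g_i^{\rm lo}(x)=g_i(\min\{x,\tau_i\})-g_i'(\tau_i)\min\{x,\tau_i\},\qquad g_i^{\rm hi}=g_i-g_i^{\rm lo}.$$
Both parts are caps. The first is constant on $[\tau_i,\infty)$, and the second is linear on $[0,\tau_i]$. For a cap $h$ and a cutoff $\zeta$, let
$$\mathrm{Inc}(h,\zeta;y,d)=\begin{cases}h(d),&y\le\zeta,\\h(y+d)-h(y),&y>\zeta.\end{cases}$$

**Algorithm 1: $\mathrm{Score}(S,v)$**

1. Run RASH from $S$. Set $d_i(0)=\mathbf 1[i=v]$ for all $i$.
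2. For $t=0,\dots,T-1$ and every $i$, set $e_i(t)=\sum_jW_{ji}d_j(t)$ and, with $I=I_i^S(t)$,
$$d_i(t+1)=(1-\alpha_i)d_i(t)+\alpha_i\,\mathrm{Inc}\Big(h_i,\ \tfrac23mF_i(X_i);\ Q_i(I),\ C_i(1+\ell_i(I))e_i(t)\Big).$$
3. For every $i$, set
$$z_i=(1-\alpha_i)x_i^S(T-1)+\alpha_ic_iI_i^S(T-1),\qquad\dot z_i=(1-\alpha_i)d_i(T-1)+\alpha_ic_ie_i(T-1).$$
4. Return
$$\sum_iw_i\left[\mathrm{Inc}\big(g_i^{\rm hi},\tfrac23\tau_i;\ x_i^S(T),d_i(T)\big)+\frac{g_i^{\rm lo}(z_i+\dot z_i)-g_i^{\rm lo}(z_i)}\mu\right].$$

**Algorithm 2: Chord Greedy**

1. Set $S_0=\emptyset$.
2. For $j=0,\dots,k-1$, choose $v_j\notin S_j$ maximizing $\mathrm{Score}(S_j,v_j)$, and set $S_{j+1}=S_j\cup\{v_j\}$.
3. Return $S_k$.

#### 2) The Invariant

Fix a run of Algorithm 2 and a set $O$ with $|O|\le k$. We call the iterations of Algorithm 2 *rounds*, to distinguish them from diffusion steps.

**Definition 2 (Valid Signal).** A *signal of order $t$* is a monotone function $y:2^V\to[0,\infty)$ with $y(\emptyset)=0$, together with scores $d_j(v)\ge0$ for $0\le j<k$ and $v\notin S_j$. Write
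$$y_j=y(S_j),\qquad D_j(y)=\chi^t\sum_{r<j}d_r(v_r),\qquad D_j^-(y)=\chi^t\sum_{r<j,\ v_r\notin O}d_r(v_r).$$
The signal is *valid* if both of the following hold in every round $j$.

- **(V1)** $\chi^td_j(v_j)\le y_{j+1}-y_j$.
- **(V2)** There is $\beta\in[0,y_j]$ such that
$$y(O)\le\beta+\sum_{v\in O\setminus S_j}d_j(v)\qquad\text{and}\qquad\gamma\beta+D_j^-(y)\le y_j.$$

The signal is *settled* in round $j$ if $D_j(y)\le(1-\gamma)y_j$.

Three facts follow directly from the definition.

- **(F1)** The initial state $x_i(0)$, with scores $\mathbf 1[v=i]$, is valid of order $0$. Take $\beta=\mathbf 1[i\in O\cap S_j]$.
- **(F2)** A nonnegative linear combination of valid signals of the same order is valid, with the same combination of scores.
- **(F3)** A valid signal has $D_j(y)\le y_j$, by (V1). If its order is raised by one and its scores are kept, it remains valid and has $D_j(y)\le\chi y_j$.

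The next two lemmas carry validity through the two factors of a gate.

**Lemma 3 (Reinforcement).** Let $I$ be valid of order $t$, with scores $d_j(v)$. Then $y=Q_i(I)$, with scores $C_i(1+\ell_i(I_j))d_j(v)$, is valid of order $t+1$. If $y$ is unsettled in round $j$, then $y_j\le\frac23mF_i(X_i)$.

*Proof.* We omit the index $i$ except in $\chi_i$. The numbers $s_j=\chi C(1+\ell(I_j))$ are nondecreasing in $j$, and $s_j\le q(I_j)$ by (4). Again by (4),
$$s_j\chi^td_j(v_j)\le q(I_j)(I_{j+1}-I_j)\le y_{j+1}-y_j,$$
which is (V1). Monotonicity of $s_j$ also gives $D_j(y)\le s_jD_j(I)$ and $D_j^-(y)\le s_jD_j^-(I)$.

Let $\beta$ witness (V2) for $I$, and put $d=\sum_{v\in O\setminus S_j}d_j(v)$. By (4) and $\beta\le I_j$,
$$y(O)\le Q(\beta+d)\le q(I_j)\beta+C(1+\ell(I_j))d.$$
Moreover, $q(I_j)\beta\le y_j$ and
$$\gamma q(I_j)\beta+D_j^-(y)\le q(I_j)\big[\gamma\beta+D_j^-(I)\big]\le y_j.$$
So $q(I_j)\beta$ witnesses (V2) for $y$.

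Now suppose that $y$ is unsettled in round $j$, and write $l=\ell(I_j)$. Then
$$(1-\gamma)y_j<D_j(y)\le s_jI_j=\frac\chi{\chi_i}\cdot(1+l)e^{-l}\cdot y_j.$$
The factors $\chi/\chi_i$ and $(1+l)e^{-l}$ are at most one, so each exceeds $1-\gamma$.

Since $(1-\gamma)\mu=\chi+\gamma m\ge\chi$, the first factor gives $\chi_i<\mu$. Hence $q(X)=c/\mu$ and $\ell(X)=\ln(1/\mu)$.

The second factor gives $e^l<2$, because $(1+\ln2)/2<7/8\le1-\gamma$. It also gives $\gamma>1-(1+l)e^{-l}\ge\frac12l^2e^{-l}$. By (7), $\sqrt{2\gamma}\le\frac12(1-\chi)^2\le\frac23m^2$. Therefore
$$l\le\tfrac23m^2e^{l/2}\le m^2\le\tfrac12\ln(1/\mu).\tag{8}$$
The last step is $-\ln(1-m)\ge2m^2$, which follows by integrating $1/(1-u)\ge4u$.

Thus $I_j<X$. Concavity of $\ell$ gives $I_j/X\le l/\ln(1/\mu)\le l/m$. Using (8) twice,
$$\frac{y_j}{F(X)}=\mu e^l\,\frac{I_j}X\le\tfrac23m\,\mu e^{3l/2}\le\tfrac23m.\qquad∎$$

**Lemma 4 (Saturation).** Let $y$ be valid of order $t\ge1$, with scores $d_j(v)$. Let $h$ be a cap that is linear on $[0,\tau]$, where $\tau>0$. Suppose that $0\le\zeta\le(1-\gamma-\chi^t)\tau$, and that $y$ is settled whenever $y_j>\zeta$. Then $h(y)$, with scores $\mathrm{Inc}(h,\zeta;y_j,d_j(v))$, is valid of order $t$. It is settled in every round in which $y$ is settled.

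*Proof.* Let $\bar y_j=y_j$ if $y_j>\zeta$, and $\bar y_j=0$ otherwise. Condition (V1) and the settling inequality are linear in $h$. By (3), it suffices to prove these two for $h(y)=\min\{y,u\}$ with $u\ge\tau$. The new scores are then $\min\{d_j(v),(u-\bar y_j)_+\}$.

*Condition (V1).* We have
$$h(y_{j+1})-h(y_j)=\min\{y_{j+1}-y_j,\ (u-y_j)_+\}.$$
So it is enough that $\chi^t(u-\bar y_j)_+\le(u-y_j)_+$. This is clear if $y_j>\zeta$. Otherwise it follows from $y_j\le\zeta\le(1-\chi^t)u$.

*Settling.* Suppose $y$ is settled in round $j$. If $y_j\le u$, then $D_j(h(y))\le D_j(y)\le(1-\gamma)h(y_j)$.

If $y_j>u$, let $r<j$ be the last round with $y_r\le u$. It exists because $y_0=0$. All new scores after round $r$ vanish, so
$$D_j(h(y))\le D_r(y)+\chi^t(u-\bar y_r).$$
If $y_r>\zeta$, the right side is at most $(1-\gamma)y_r+\chi^t(u-y_r)$. If $y_r\le\zeta$, it is at most $\zeta+\chi^tu$. Since $\chi^t\le1-\gamma$, both bounds are at most $(1-\gamma)u=(1-\gamma)h(y_j)$.

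*Condition (V2).* We return to a general $h$. If $y_j>\zeta$, use the witness $h(y_j)$. The first inequality of (V2) follows from $y(O)\le y_j+\sum_vd_j(v)$ and (1). The second holds because $h(y)$ is settled.

If $y_j\le\zeta$, let $\beta$ be a witness for $y$, and use $h(\beta)=h'(0)\beta\le h(y_j)$. The first inequality follows from subadditivity of $h$. In every round, each new score is at most $h'(0)$ times the old one. Hence
$$\gamma h(\beta)+D_j^-(h(y))\le h'(0)\big[\gamma\beta+D_j^-(y)\big]\le h'(0)y_j=h(y_j).\qquad∎$$

#### 3) Approximation Guarantee

**Theorem 3 (Optimal Approximation Ratio).** Under condition (7), Algorithm 2 returns a set $S_k$ with
$$R_p(S_k)\ge\chi^T\max_{|O|\le k}R_p(O).$$

*Proof.* *States.* We show by induction that $x_i(t)$, with the scores $d_i(t)$ of Algorithm 1, is valid of order $t$. The case $t=0$ is (F1). Given the claim at time $t$, the input $I_i(t)$ is valid by (F2). By Lemma 3, $Q_i(I_i(t))$ is valid of order $t+1$.

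Lemma 4 now applies to $h_i$ with $\tau=F_i(X_i)$ and $\zeta=\frac23m\tau$, because $m\le1-\gamma-\chi^{t+1}$. So $F_i(I_i(t))$ is valid of order $t+1$. Facts (F2) and (F3) complete the step.

Next, fix a node $i$ and a round $j$, and omit the index $i$. Write $x$ for the terminal signal $x_i(T)$, so that $x_j$ is its value at $S_j$. Put
$$\mathcal K_j=\{r<j:v_r\notin O\}\cup\{j,\dots,k-1\}.$$

*The part $g^{\rm hi}$.* Write $x=u+f$, where $u=(1-\alpha)x_i(T-1)$ and $f=\alpha F(I_i(T-1))$ are regarded as signals of order $T$. By (F3), $D_r(u)\le\chi u_r\le(1-\gamma)u_r$ in every round $r$.

If $x$ is unsettled in round $r$, then $f$ must be unsettled. By Lemma 4, so is $Q(I_i(T-1))$. Since $F\le Q$, Lemma 3 gives $f_r\le\frac23m\tau$. Also,
$$(1-\gamma)x_r<D_r(x)\le\chi x_r+f_r,$$
so $x_r<f_r/m\le\frac23\tau$.

As $\frac23\le1-2\gamma$, Lemma 4 applies to $g^{\rm hi}$ with $\zeta=\frac23\tau$. Thus $g^{\rm hi}(x)$ is valid of order $T$, with scores $d^{\rm hi}$ given by the first term in line 4 of Algorithm 1. Apply (V2) in round $j$, and add (V1) for rounds $j,\dots,k-1$. This gives a number $\beta^{\rm hi}$ with
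$$g^{\rm hi}(x(O))\le\beta^{\rm hi}+\sum_{v\in O\setminus S_j}d_j^{\rm hi}(v),\qquad\gamma\Big[\beta^{\rm hi}+\sum_{r\in\mathcal K_j}d_r^{\rm hi}(v_r)\Big]\le g^{\rm hi}(x_k).\tag{9}$$

*The part $g^{\rm lo}$.* The signal $z$ from line 3, with scores $\dot z$, is valid of order $T-1$ by (F2). We claim that, for every seed set,
$$g^{\rm lo}(z)\le g^{\rm lo}(x)\le g^{\rm lo}(z)/\mu.\tag{10}$$
Let $I=I_i(T-1)$. If $I\le X$, then $cI\le F(I)\le cI/\mu$, so $z\le x\le z/\mu$. If $I>X$, then both $x$ and $z/\mu$ are at least $\tau$, where $g^{\rm lo}$ is maximal. In either case $g^{\rm lo}(z)\le g^{\rm lo}(x)\le g^{\rm lo}(z/\mu)$, and concavity gives (10).

Let $d^{\rm lo}$ be the second term in line 4, and put $\beta^{\rm lo}=g^{\rm lo}(z_j)/\mu$. By (10), (V2) for $z$, and (1),
$$g^{\rm lo}(x(O))\le\beta^{\rm lo}+\sum_{v\in O\setminus S_j}d_j^{\rm lo}(v).\tag{11}$$
By (V1) for $z$ and (2), $\mu\chi^{T-1}d_r^{\rm lo}(v_r)\le g^{\rm lo}(z_{r+1})-g^{\rm lo}(z_r)$. Summing over all rounds and using (10),
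$$\gamma\Big[\beta^{\rm lo}+\sum_{r\in\mathcal K_j}d_r^{\rm lo}(v_r)\Big]\le\frac{\gamma+\chi}\mu\,g^{\rm lo}(z_k)\le g^{\rm lo}(x_k).\tag{12}$$

*Choice of round.* Let $\Delta_r=\mathrm{Score}(S_r,v_r)$, and choose $j$ to minimize $\Delta_j$. We have $|\mathcal K_j|=k-|O\cap S_j|\ge|O\setminus S_j|$. The greedy rule therefore gives
$$\sum_{v\in O\setminus S_j}\mathrm{Score}(S_j,v)\le|O\setminus S_j|\,\Delta_j\le\sum_{r\in\mathcal K_j}\Delta_r.$$
Multiply (9), (11) and (12) by $w_i$ and sum over the nodes. We obtain
$$R_p(O)\le\sum_iw_i(\beta_i^{\rm hi}+\beta_i^{\rm lo})+\sum_{r\in\mathcal K_j}\Delta_r\le\frac{R_p(S_k)}\gamma.\qquad∎$$

*Complexity.* The constants $x_i^*$ and $X_i$ are roots of monotone functions of one variable, and we treat them as precomputed. One score costs $O(T(|V|+|E|))$ operations, as does one RASH simulation. The total is $O(k|V|T(|V|+|E|))$, the same as for ordinary greedy.

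## V. Worst-Case Instances

The chains of Section IV-B also show the limits of the remaining statements. In Examples 1–3, the gate and the horizon are arbitrary.

**Example 1 (Theorem 1 Is Sharp).** Let $n$ sources feed one chain, each with edge weight $\xi/n$. Take $A=\emptyset$ and let $U$ be the set of sources. The singleton gains sum to $n\Phi(1/n)/\Phi(1)$ times the joint gain. This ratio tends to $\chi^T/\Phi(1)$, and by Lemma 2 we can make $\Phi(1)$ arbitrarily close to one.

**Example 2 (Ordinary Greedy Is Not Optimal).** We adapt the classical geometric example for greedy [3]. Take $p=1$, $\xi=x^*$ and $a=1/(\alpha C)$, and set $b=Z$ at the chain ends. Fix $\eta\in(\chi^T,1)$, and take $k$ so large that $\Psi_T(1/k)/Z<\eta/k$.

Create chains of total weight one, and $k$ sources that each feed every chain with edge weight $\xi/k$. Seeding these sources achieves the value $Z$. For $j=1,\dots,k$, add a decoy that feeds, with edge weight $\xi$, a group of chains of total weight $\frac\eta k(1-\frac\eta k)^{j-1}$. Make the groups disjoint, and make every single chain lighter than every group.

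After decoys $1,\dots,j-1$ are seeded, the unprotected chains have total weight $(1-\eta/k)^{j-1}$. So decoy $j$ has the strictly largest marginal gain. Greedy selects all the decoys and obtains $Z[1-(1-\eta/k)^k]$. Letting $k\to\infty$ and then $\eta\to\chi^T$ gives the ratio $1-e^{-\chi^T}$.

**Example 3 (Some Condition in Theorem 3 Is Necessary).** Given a Maximum Coverage instance, create a source for each set and a chain of weight one for each element. Join each set to its elements with edge weight $\xi$, and use a common threshold $b\le\Psi_T(1)$. A seed inside a chain can be replaced by a set containing that element, and on sources $R_p$ is proportional to coverage.

Since ratio $1-1/e+\varepsilon$ is NP-hard for Maximum Coverage [4], ratio $\chi^T$ is NP-hard whenever $\chi^T>1-1/e$. This case occurs for fixed $T$ and small $\kappa$, because $\chi\ge\phi(-\kappa\theta)/\phi(\kappa)\to1$ as $\kappa\to0$.

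**Example 4 (The Unsmoothed Gate).** The original rule of [1] corresponds to $F(x)=\tanh x\cdot\mathbf 1[\tanh x\ge\theta]$. Here $c=0$ and $x^*=\operatorname{artanh}\theta$. Since $F$ is right-continuous, Lemma 2 still holds if $\xi$ and $a$ are approximated from above. The proof of Theorem 2 uses no other property of the gate. Hence every constant approximation ratio is NP-hard for this rule, even when $T=1$.

## VI. Conclusion

The approximability of Harm Minimization under RASH is controlled by the chord ratio of the gates and the horizon. When $\chi^T\le(1-\chi)^4/8$, the threshold is exactly $\chi^T$: Chord Greedy attains it, and any larger constant is NP-hard. Most of the numerical gain over [1] comes from replacing $\gamma^+$ by $\chi$, which removes the dependence on network size. The new algorithm closes the remaining gap, which ordinary greedy cannot do.

**Limitations.** For shallow gates at short horizons, where (7) fails, we only place the threshold between $1-e^{-\chi^T}$ and $\min\{\chi^T,1-1/e\}$. The hard instances choose $\alpha_i$, $b_i$ and $w_i$ freely, as the theory of [1] permits, and do not use its structural estimators. We do not treat negative initial states, or variants in which hostile edges subtract from a node's input.

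**Future work.** We do not know whether (7) can be replaced by the requirement that $\chi^T$ lie below an absolute constant. It would also be useful to identify network classes that avoid the exponential dependence on $T$, which Theorem 2 shows is unavoidable in general.
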